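# The Price of Approximate Matching in Weakly Supervised Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairs of observations that share known factors of variation can guarantee disentanglement. By the calculus of Shu et al. (2020), $O(\log n)$ such datasets suffice for $n$ factors, provided each is matched exactly. We ask what survives when each is matched to within $\varepsilon$ bits of KL divergence. If every two factors are separated by a constant fraction of the datasets, a factor-by-factor argument shows that any group of factors loses $O(n\varepsilon)$ bits. We prove that the exponent of $n$ cannot be improved. For every $\eta>0$, we construct $O(\log n)$ such datasets over independent binary factors and an invertible linear model with error at most $n^\eta$ on each. Yet half of its latent code is independent of the factors it should represent. The construction rests on an invertible $N\times N$ matrix that is evenly covered by $O(\log N)$ submatrices of rank at most $N^\eta$, a nearly extremal instance of Razborov's rank measure. We also identify a remedy: when all factors are shared equally often, $n$ can be replaced by $\sqrt{\log n}$.

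## 1 Introduction

A disentangled representation assigns each factor of variation in the data to its own latent variable. When factors are hard to label, one can instead collect *match pairs*, which are two observations that agree on a known set of factors.

Shu et al. (2020) gave this supervision a theory. Matching the distribution of pairs that share a set $I$ makes the latent code *consistent* on $I$, and their calculus propagates consistency to unions and intersections. A few overlapping datasets therefore certify all $2^n$ groups of factors. However, trained models match their data only approximately, and the calculus does not say what a long derivation does to the error.

In this paper, we show that the error can grow almost linearly in $n$, even when the supervision is highly redundant. Our contributions are as follows.

1. We measure inconsistency in bits, which turns the union and intersection rules into one submodular inequality. For well-separated datasets, it bounds the amplification of error by $O(n)$.
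2. As our main result, we construct well-separated datasets with amplification $\Omega(n^{1-\eta})$ for every $\eta>0$. In a variant, the training error tends to zero while the information lost tends to infinity.
3. We prove the underlying matrix theorem over every field. The closest earlier results are a gap of order $\sqrt{\log n}$ for pairwise independent sets (Chekuri et al., 2026) and a rank gap of $N^\alpha$ for some constant $\alpha>0$ (Pitassi & Robere, 2017; 2018).
4. We show that, for well-separated datasets, polynomial amplification requires some factors to be shared more often than others.

## 2 From Exact to Approximate Distribution Matching

We consider $n\ge2$ factors $S=(S_1,\dots,S_n)$, each taking finitely many values, and an observation $X=g^*(S)$ with $g^*$ invertible. A *model* consists of a factorized prior $p(z)=\prod_i p_i(z_i)$ and an invertible generator $g$ with encoder $e=g^{-1}$. We assume that it matches the distribution of $X$, so that $Z=e\circ g^*(S)$ has law $p$. We write $\setminus I$ for $[n]\setminus I$ and measure information in bits.

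In **match pairing** on $I$, the oracle draws $S_I$ once and the other factors twice, independently given $S_I$. Let $P_I$ be the law of the resulting pair $(X,X')$, and let $(Z,Z')$ be its encoding.

The model of Shu et al. generates a pair by copying $z_I$ and resampling $z_{\setminus I}$. Its KL divergence from the data is infinite as soon as one oracle pair has $Z_I\ne Z'_I$. We therefore allow **noisy sharing**, as in likelihood interpretations of contrastive learning (Zimmermann et al., 2021). The model draws $z\sim p$, then $z'_I\sim\kappa(\cdot\mid z_I)$ for a kernel $\kappa$, and a fresh $z'_{\setminus I}$. Let $Q_I^\kappa$ be the law of $(g(z),g(z'))$. The *matching error* is

$$\varepsilon(I)=\min_\kappa \mathrm{KL}(P_I\,\|\,Q_I^\kappa).$$

An upper bound in terms of $\varepsilon$ applies to every kernel, including exact copying.

## 3 Defining Leakage

### 3.1 Consistency and Restrictiveness in Bits

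The *leakage* of a set of factors is

$$\lambda(I)=H(S_I\mid Z_I).$$

Generator consistency $C(I)$, as defined by Shu et al., says that $\lambda(I)=0$. Restrictiveness $R(I)$ says that $\lambda(\setminus I)=0$. Their guarantee for match pairing has the following quantitative form, where $\mathrm{MI}$ denotes mutual information.

**Lemma 1.** $\varepsilon(I)=H(S_I)-\mathrm{MI}(Z_I;Z'_I)\ge\lambda(I)$.

Thus $\varepsilon(I)$ is also the shortfall of the model under an objective that maximizes the information shared by the two codes.

### 3.2 Relation to Matrix Rank

Split $[n]$ into sets $J$ and $B$, and let $A$ be a $J\times B$ matrix over $\mathbb F_2$. In the *shear model* of $A$, the factors are independent uniform bits, the prior is uniform, and

$$Z_B=S_B,\qquad Z_J=S_J+AS_B.$$

**Lemma 2.** *In the shear model, every $I$ satisfies*

$$\varepsilon(I)=\lambda(I)=H(Z_I\mid S_I)=\operatorname{rank}A[I\cap J,\,B\setminus I].$$

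*This number is also the Bhattacharyya distance $-\log_2\sum\sqrt{P_IQ_I}$ to the exact-copying model $Q_I$.*

For shear models, it therefore does not matter whether we judge the generator or the encoder.

## 4 A Calculus of Leakage

Since the latents are independent, $\lambda(I)=H(S_I,Z_I)-\sum_{i\in I}H(Z_i)$. Joint entropy is submodular, so we obtain the following rules.

> **Calculus of Leakage**
>
> **Normalization.** $\lambda\ge0$ and $\lambda(\varnothing)=\lambda([n])=0$.
>
> **Union and Intersection.** $\lambda(I\cup I')+\lambda(I\cap I')\le\lambda(I)+\lambda(I')$.

When the right side is zero, these give the union and intersection rules of Shu et al. Otherwise each use of a rule adds the errors of its premises. We will show that this accumulation occurs in actual models.

## 5 Formalizing Approximate Guarantees

A *design* is a list of sets $I_1,\dots,I_k\subseteq[n]$, one for each match-pairing dataset. With $I$ drawn uniformly from the list, define its *separation* and *imbalance* by

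$$\gamma=\min_{i\ne j}\Pr[i\in I,\ j\notin I],\qquad \beta=\max_i\Pr[i\in I]-\min_i\Pr[i\in I].$$

Write $\bar\varepsilon=\mathbb E\,\varepsilon(I)$ for the average matching error.

If $\gamma>0$, the sets containing $i$ intersect in $\{i\}$, so exact matching guarantees full disentanglement. Complete share pairing and complete change pairing use $n$ datasets and have $\gamma=1/n$. Overlapping sets achieve constant $\gamma$ with $O(\log n)$ datasets.

**Amplification.** The amplification of a design is the least $K$ such that $\lambda(J)\le K\bar\varepsilon$ for every oracle, model and group $J$. As in the sufficiency definition of Shu et al., quantifying over all oracles removes any help from inductive bias.

**Proposition 1.** *If $\gamma>0$, then $\lambda(\{i\})$ and $\lambda(\setminus\{i\})$ are at most $\bar\varepsilon/\gamma$ for every $i$. Consequently, every $J$ satisfies*

$$\lambda(J)\le \frac{n}{2\gamma}\,\bar\varepsilon.$$

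One might expect the factor $n$ to be unnecessary. If leakage were a sum of nonnegative contributions from pairs $i\in I$, $j\notin I$, then each contribution would appear in a $\gamma$ fraction of the datasets. The amplification would be at most $1/\gamma$.

## 6 Analysis of Match-Pairing Designs

We now show that the factor $n$ is nearly attained, and that balanced designs avoid it. All proofs are in Appendix B.

### 6.1 Nearly Linear Amplification

**Theorem 1.** *For every $\eta>0$ there are $\gamma_0>0$ and $C$ such that the following holds for all sufficiently large even $n$. There are a design with at most $C\log n$ datasets and separation at least $\gamma_0$, a shear model, and a set $J$ of $n/2$ factors such that:*

1. *$\varepsilon(I)\le n^\eta$ for every $I$ in the design;*
2. *$Z_J$ is independent of $S_J$, so $\lambda(J)=n/2$.*

The model is invertible and matches the distribution of single observations exactly. On each dataset, its error is a vanishing fraction of a bit per factor. Nevertheless, each factor in $J$ is independent of each individual latent. The amplification is at least $n^{1-\eta}/2$, so Proposition 1 cannot be replaced by a bound $h(\gamma)\,n^{1-c}\,\bar\varepsilon$ for any function $h$ and fixed $c>0$.

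The effect persists when the absolute error is small.

**Corollary 1.** *For every $\eta\in(0,1/2)$ and all sufficiently large even $n$, there is a design on $n+1$ independent binary factors, with $O(\log n)$ datasets and constant separation, and a model such that every dataset has error $O(n^{\eta-1/2})$ while some group has leakage $\sqrt n/2$.*

### 6.2 Invertible Matrices Covered by Low-Rank Submatrices

By Lemma 2, a dataset tests the rank of one submatrix of $A$. Separation forces every entry to be tested many times. Theorem 1 thus reduces to the following statement, in which a *rectangle* is a set of rows times a set of columns.

**Theorem 2.** *For every $\eta>0$ there are $\delta>0$, $C$ and $N_0$ with the following property. For every field $\mathbb F$ and $N\ge N_0$, there are an invertible $A\in\mathbb F^{N\times N}$ and a list of at most $C\log N$ rectangles such that:*

1. *every entry lies in at least $\delta\log N$ of the rectangles;*
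2. *$A$ has rank at most $N^\eta$ on each rectangle.*

The rows and columns are tuples of polynomials of degree less than $d$ over $\mathbb F_q$. A row and a column determine a short list for each coordinate, namely the points where their polynomials agree. We choose sparse linear equations so that, for every row and column, many equations have no solution within these lists. Each such failure is witnessed by a rectangle.

An entry of the matrix sums a truncated inclusion–exclusion formula over the lists. On a witnessing rectangle, only the last layer of the formula survives. Each term of that layer is a tensor product in which most factors have size $q^d$ but rank at most $q^2$. Taking $d$ large gives the exponent $\eta$.

### 6.3 Guarantees from Balanced Supervision

**Theorem 3.** *For every design with $\gamma>0$, every model and every $J$,*

$$\lambda(J)\le \frac{60\sqrt{\ln n}}{\gamma}\;n^{18(\beta/\gamma)^2}\;\bar\varepsilon.$$

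Any design can be balanced by adding the complement of each set. This supervises restrictiveness wherever consistency was supervised. It doubles the number of datasets, does not decrease $\gamma$, and makes $\beta=0$. In the exact calculus, the new datasets are redundant whenever $\gamma>0$. For the design of Theorem 1, they reduce the amplification from $\Omega(n^{1-\eta})$ to $O(\sqrt{\log n})$.

The remaining factor $\sqrt{\log n}$ is necessary. For submodular functions this gap is due to Chekuri et al. (2026), and Appendix B.6 realizes it by a shear model.

## 7 Conclusion

Designs that are equivalent under exact matching can differ greatly under approximate matching. With constant separation, the amplification can reach $n^{1-\eta}$, while its worst case over balanced designs is $\Theta(\sqrt{\log n})$.

These results concern finite factors and information-theoretic errors, and we make no corresponding claim for total variation. The main construction is probabilistic and asymptotic, and its separation shrinks rapidly with $\eta$. We do not know whether one fixed separation permits amplification $n^{1-o(1)}$, or whether the exponent $(\beta/\gamma)^2$ is sharp for nearly balanced designs.

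# Appendix

Appendix A relates our results and methods to earlier work. Appendix B contains the proofs.

## A Connections to Existing Results

**Few datasets suffice for identifiability.** The exact calculus is due to Shu et al. (2020), and Yao et al. (2024) develop a related algebra for multiple views. Logarithmically many environments also suffice in linear causal representation learning (Bing et al., 2023; Lee et al., 2026). Our results concern the information lost when such a small family of match-pairing datasets is fitted imperfectly.

**Amplification is a question about submodular maximization.** A uniformly random set attains, in expectation, a quarter of the maximum of a nonnegative submodular function (Feige et al., 2011). The design consisting of all $2^n$ sets therefore has amplification at most $4$. Chekuri et al. (2026, Theorem 2.12) show that pairwise independent sets can lose a factor of order $\sqrt{\log n}$. Adamczyk et al. (2026) approach the construction of small universal families through a semidefinite formulation inspired by hyperplane rounding. Earlier, Razborov (1992) showed that submodular complexity measures on $k$ variables are $O(k)$, which corresponds to designs closed under complements.

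Theorem 3 belongs to this line of work, and we claim no priority for using Gaussian methods in it. Its proof uses the comparison principle of Slepian (1962), with a Stein-kernel interpolation in the manner of Nourdin et al. (2014). Theorem 1 shows how different the unbalanced case is.

**Theorem 2 makes the rank measure nearly maximal.** Razborov (1990) introduced the ratio between the rank of a matrix and its largest rank on the rectangles of a cover. His examples have ratio $N$ but use $2^{\Theta(\sqrt{\log N})}$ rectangles. With $O(\log N)$ rectangles, Pitassi & Robere (2017; 2018) obtain ratio $N^\alpha$ for some constant $\alpha>0$. Theorem 2 reaches every exponent below $1$, and it covers each entry by a constant fraction of the rectangles.

We follow the lifting template of Robere et al. (2016) and these later papers, which composes a hard constraint system with a small matrix called a gadget. Equality gadgets were analyzed by de Rezende et al. (2020). Sparse linear systems are a standard source of hardness (Ben-Sasson & Impagliazzo, 1999; Grigoriev, 2001). The ingredient we add is a gadget that returns a list of values.

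Theorem 2 also has a consequence for monotone span programs. Given the rectangles $X_t\times Y_t$, encode row $x$ by the bits $\mathbf 1[x\in X_t]$ and column $y$ by the bits $\mathbf 1[y\notin Y_t]$. A monotone span program of size $s$ over $\mathbb F$ that accepts the rows and rejects the columns expresses the all-ones matrix as a sum of $s$ matrices of rank at most one, each supported in one rectangle (Gál, 2001). Multiplying entrywise by $A$ gives $N\le sN^\eta$. Hence separating $N$ positive from $N$ negative examples on $O(\log N)$ bits can require size $N^{1-\eta}$. A monotone DNF achieves $O(N\log N)$.

## B Proofs

### B.1 Matching Error and Leakage

*Proof of Lemma 1.* Invertibility gives $H(Z,Z')=H(S,S')=2H(Z)-H(S_I)$. Since $Z$ and $Z'$ both have the product law $p$,

$$\begin{aligned}
\mathrm{KL}(P_I\|Q_I^\kappa)&=-H(Z,Z')+H(Z)+H(Z_{\setminus I})-\mathbb E\log_2\kappa(Z'_I\mid Z_I)\\
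&=H(S_I)-H(Z_I)-\mathbb E\log_2\kappa(Z'_I\mid Z_I).
\end{aligned}$$

The cross-entropy $-\mathbb E\log_2\kappa(Z'_I\mid Z_I)$ has minimum $H(Z'_I\mid Z_I)$, which gives the identity. The codes $Z_I$ and $Z'_I$ are independent given $S_I$, so $\mathrm{MI}(Z_I;Z'_I)\le\mathrm{MI}(Z_I;S_I)$. This gives the inequality. ∎

*Proof of Lemma 2.* Put $A'=A[I\cap J,B\setminus I]$ and $\rho=\operatorname{rank}A'$. The shear is a bijection, so $Z$ is uniform and $H(Z_I)=H(S_I)$. Therefore

$$\lambda(I)=H(Z_I\mid S_I)=H(A'S_{B\setminus I})=\rho.$$

For an oracle pair, $Z'_I-Z_I$ vanishes on $I\cap B$ and equals $A'(S'-S)_{B\setminus I}$ on $I\cap J$. It is uniform on a space of dimension $\rho$ and independent of $S$. By Lemma 1, $\varepsilon(I)=H(Z'_I\mid Z_I)=\rho$.

Finally, $P_I$ and $Q_I$ are uniform on sets of the same size $2^{2n-|I|}$. A fraction $\Pr[Z'_I=Z_I]=2^{-\rho}$ of the first set lies in the second. Thus $\sum\sqrt{P_IQ_I}=2^{-\rho}$. ∎

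### B.2 The Factor-by-Factor Bound

For $x\in\mathbb R^n$, define the Lovász extension

$$\hat\lambda(x)=\int_{-\infty}^{\infty}\lambda(\{i:x_i>\tau\})\,d\tau.$$

It is Lipschitz and positively homogeneous, and $\hat\lambda(\mathbf 1_I)=\lambda(I)$. The extension of a submodular function is convex (Lovász, 1983), so $\hat\lambda$ is also subadditive. Inspecting level sets gives

$$\hat\lambda(x+h\mathbf 1)=\hat\lambda(x),\qquad \hat\lambda(x\vee y)+\hat\lambda(x\wedge y)\le\hat\lambda(x)+\hat\lambda(y),\tag{1}$$

and, for $\varnothing\ne J\ne[n]$,

$$\hat\lambda(x)\ge\lambda(J)\Big(\min_{i\in J}x_i-\max_{j\notin J}x_j\Big)_+.\tag{2}$$

*Proof of Proposition 1.* Let $x=\mathbb E\big[\mathbf 1[i\in I]\,\mathbf 1_I\big]$. Then $x_i-x_j\ge\gamma$ for all $j\ne i$. By (2), convexity and Lemma 1,

$$\gamma\lambda(\{i\})\le\hat\lambda(x)\le\mathbb E\lambda(I)\le\bar\varepsilon.$$

The choice $x=\mathbb E\big[\mathbf 1[i\notin I]\,\mathbf 1_I\big]$ gives the same bound for $\setminus\{i\}$. A set $J$ is a union of $|J|$ singletons and an intersection of $n-|J|$ complements of singletons. The calculus therefore gives $\lambda(J)\le\min(|J|,n-|J|)\,\bar\varepsilon/\gamma$. ∎

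### B.3 The Matrix Construction

We prove Theorem 2 through four lemmas.

**Parameters.** Fix an integer $d\ge3$ with $6/(d-1)<\eta$. For a prime $q$, put

$$r=\lceil 8(d^2+2)\ln q\rceil,\qquad w=\lceil d(\ln r+d+3)\rceil.$$

For fixed $d$, both $r$ and $d^w$ grow at most polynomially in $\ln q$. Hence every sufficiently large prime satisfies

$$q\ge2d^w,\qquad q\ge12r2^d.\tag{3}$$

Fix two such primes, and let $q$ be one that differs from the characteristic of $\mathbb F$. All constants below can then be chosen to depend only on $\eta$. Let $\omega$ be a primitive $q$-th root of unity in an extension of $\mathbb F$. Extending the field does not change ranks.

For an integer $\ell\ge1$, we use $m=d\ell$ variables and $L=r\ell$ equations over $\mathbb F_q$. Write $|c|$ for the number of nonzero entries of $c\in\mathbb F_q^L$. Since $\binom L\ell\le(3r)^\ell$,

$$\#\{c:|c|=\ell\}\le(3rq)^\ell\le q^{2\ell}.\tag{4}$$

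#### B.3.1 Sparse Equations with Dense Combinations

**Lemma 3.** *There are $a_1,\dots,a_L\in\mathbb F_q^m$, each with at most $w$ nonzero entries, such that $v(c)=\sum_t c_ta_t$ has at most $3\ell$ zero entries whenever $|c|=\ell$.*

*Proof.* For each $t$, independently draw $w$ uniform positions in $[m]$ and $w$ uniform coefficients in $\mathbb F_q$. Form $a_t$ by adding each coefficient at its position.

The probability that some $\ell$ equations all miss some set of $\ell$ positions is at most

$$(3r)^\ell\,2^m(1-1/d)^{w\ell}\le\big(3r2^d\exp(-w/d)\big)^\ell<\tfrac14.$$

Fix positions for which this does not happen.

Now fix $c$ with $|c|=\ell$. The equations in its support miss fewer than $\ell$ positions. At the other positions, the entries of $v(c)$ are independent and uniform, because they are nontrivial linear forms in disjoint sets of coefficients. The probability that at least $2\ell$ of these entries vanish is at most $2^mq^{-2\ell}$. By (3) and (4), the union bound over $c$ is at most $(3r2^d/q)^\ell\le1/4$. ∎

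Fix these vectors, and let $T_t$ be the support of $a_t$.

#### B.3.2 Choosing the Right-Hand Sides

Let $\mathcal P$ be the set of $q^d$ univariate polynomials over $\mathbb F_q$ of degree less than $d$. For $f,f'\in\mathcal P$, define the list

$$\Lambda(f,f')=\begin{cases}\{\alpha\in\mathbb F_q:f(\alpha)=f'(\alpha)\}&\text{if }f\ne f',\\ \varnothing&\text{if }f=f'.\end{cases}$$

It has fewer than $d$ elements. For $x,y\in\mathcal P^m$, put $\Lambda(x,y)=\prod_i\Lambda(x_i,y_i)\subseteq\mathbb F_q^m$.

Given $b\in\mathbb F_q^L$, say that equation $t$ *refutes* $(x,y)$ if no choice of $u_i\in\Lambda(x_i,y_i)$ for $i\in T_t$ satisfies $\sum_{i\in T_t}a_{ti}u_i=b_t$. This depends only on $x_{T_t}$ and $y_{T_t}$.

For $u\in\mathbb F_q^m$, define

$$\nu_t(u)=\sum_{c\in\mathbb F_q\setminus\{0\}}\omega^{c(\langle a_t,u\rangle-b_t)}=\begin{cases}q-1&\text{if }\langle a_t,u\rangle=b_t,\\-1&\text{otherwise,}\end{cases}$$

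and

$$\pi(u)=\sum_{\substack{R\subseteq[L]\\|R|\le\ell}}\ \prod_{t\in R}\nu_t(u)=\sum_{|c|\le\ell}\omega^{\langle v(c),u\rangle-\langle c,b\rangle}.\tag{5}$$

The first expression in (5) shows that $\pi$ takes values in $\mathbb F$.

**Lemma 4.** *There is a vector $b$ such that (i) every pair $(x,y)$ is refuted by at least $L/4$ equations, and (ii) $\sum_u\pi(u)\ne0$.*

*Proof.* Draw $b$ uniformly. For a fixed pair, the left side of equation $t$ takes at most $d^w\le q/2$ values on the lists. The equations therefore refute the pair independently, each with probability at least $1/2$. By Hoeffding's inequality, fewer than $L/4$ do so with probability at most

$$\exp(-L/8)\le q^{-(d^2+2)\ell}.$$

The lists depend only on $x-y$, which has $q^{d^2\ell}$ possible values. Thus (i) fails with probability at most $q^{-2\ell}$.

Summing (5) over $u$ gives $q^m\Phi(b)$, where $q^m\ne0$ in $\mathbb F$ and

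$$\Phi(b)=\sum_{c\in\mathcal C}\omega^{-\langle c,b\rangle},\qquad\mathcal C=\{c:|c|\le\ell,\ v(c)=0\}.$$

The set $\mathcal C$ contains $0$. Choose $c^*\in\mathcal C$ whose support $R$ is maximal under inclusion. By maximality, no other member of $\mathcal C$ agrees with $c^*$ on $R$.

Fix the entries of $b$ outside $R$ arbitrarily. As a function of $b_R$, the sum $\Phi$ has a nonzero coefficient on the character $\omega^{-\langle c^*_R,b_R\rangle}$. Distinct characters are linearly independent, so $\Phi\ne0$ for at least one value of $b_R$. Hence (ii) holds with probability at least $q^{-|R|}\ge q^{-\ell}$. This exceeds the probability that (i) fails. ∎

Fix such a vector $b$, and define the $\mathcal P^m\times\mathcal P^m$ matrix

$$A_0[x,y]=\sum_{u\in\Lambda(x,y)}\pi(u).$$

#### B.3.3 The Whole Matrix Has High Rank

For $\alpha\in\mathbb F_q$, let $E_\alpha[f,f']=\mathbf 1[f(\alpha)=f'(\alpha)]$. This $\mathcal P\times\mathcal P$ matrix has at most $q$ distinct rows, so its rank is at most $q$. The matrix $H_\alpha=E_\alpha-\mathrm{Id}$ has entries $\mathbf 1[\alpha\in\Lambda(f,f')]$. Therefore

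$$A_0=\sum_{u\in\mathbb F_q^m}\pi(u)\,H_{u_1}\otimes\cdots\otimes H_{u_m}.\tag{6}$$

**Lemma 5.** $\operatorname{rank}A_0\ge q^{(d-1)m}$.

*Proof.* The space $W=\bigcap_\alpha\ker E_\alpha$ has dimension at least $q^d-q^2\ge q^{d-1}$. Every $H_\alpha$ acts on $W$ as $-\mathrm{Id}$. By (6), $A_0$ acts on $W^{\otimes m}$ as the scalar $(-1)^m\sum_u\pi(u)$. This scalar is nonzero by Lemma 4(ii). ∎

#### B.3.4 Refuted Rectangles Have Low Rank

**Lemma 6.** *For each $t\in[L]$, there is a matrix $A_t$ of rank at most $q^{6m}$ that agrees with $A_0$ on all pairs refuted by equation $t$.*

*Proof.* Suppose that $t$ refutes $(x,y)$. Then $\nu_t(u)=-1$ for every $u\in\Lambda(x,y)$. In (5), each set $R$ with $t\notin R$ and $|R|<\ell$ cancels against $R\cup\{t\}$. On $\Lambda(x,y)$, the function $\pi$ thus equals

$$\pi_t(u)=\sum_{|c|=\ell,\ c_t=0}\omega^{\langle v(c),u\rangle-\langle c,b\rangle}.$$

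Define $A_t$ by (6) with $\pi_t$ in place of $\pi$. It agrees with $A_0$ on the refuted pairs. Setting $G_j=\sum_\alpha\omega^{j\alpha}H_\alpha$ for $j\in\mathbb F_q$, we have

$$A_t=\sum_{|c|=\ell,\ c_t=0}\omega^{-\langle c,b\rangle}\,G_{v(c)_1}\otimes\cdots\otimes G_{v(c)_m}.$$

For $j\ne0$, we have $\sum_\alpha\omega^{j\alpha}=0$, so the identity matrices cancel. Hence $G_j=\sum_\alpha\omega^{j\alpha}E_\alpha$ has rank at most $q^2$. The matrix $G_0$ has rank at most $q^d$, and by Lemma 3 it occurs at most $3\ell$ times in each product. Each product therefore has rank at most $q^{3d\ell}q^{2m}=q^{5m}$. By (4), there are at most $q^{2\ell}\le q^m$ products. ∎

*Proof of Theorem 2.* Given $N$, choose the least $\ell\ge1$ with $q^{(d-1)d\ell}\ge N$. Then $L=\Theta(\log N)$. By Lemma 5, $A_0$ has an invertible $N\times N$ submatrix $A$.

For each $t$ and each pair $(x^0,y^0)\in\mathcal P^{T_t}\times\mathcal P^{T_t}$ refuted by $t$, list the rectangle

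$$\{x:x_{T_t}=x^0\}\times\{y:y_{T_t}=y^0\},$$

restricted to the rows and columns of $A$. The list has length at most $Lq^{2dw}=O(\log N)$. By Lemma 4(i), every entry lies in at least $L/4$ of its members. By Lemma 6 and the minimality of $\ell$, the rank on each is at most

$$q^{6m}\le q^{6d}N^{6/(d-1)}.$$

This is at most $N^\eta$ for large $N$. ∎

### B.4 Nearly Linear Amplification

*Proof of Theorem 1.* Apply Theorem 2 over $\mathbb F_2$ with $N=n/2$. Identify the rows with $J$ and the columns with $B$, and take the shear model of $A$. Since $A$ is invertible, $AS_B$ is uniform and independent of $S_J$. Hence $Z_J$ is independent of $S_J$.

For each listed rectangle $X\times Y$, put $I=X\cup(B\setminus Y)$ in the design. By Lemma 2, $\varepsilon(I)=\operatorname{rank}A[X,Y]\le n^\eta$. Say that a set *separates* $(i,j)$ if it contains $i$ and omits $j$. Every pair with $i\in J$ and $j\in B$ is separated by $\Omega(\log n)$ of these sets.

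For the other pairs, draw $h=\lceil96\ln n\rceil$ independent uniform subsets of $[n]$. By Hoeffding's inequality, a given pair is separated by fewer than $h/8$ of them with probability at most $\exp(-h/32)\le n^{-3}$. Fix an outcome in which this happens for no pair.

For each of these sets $G$, add $G\cup B$ and $G\cap B$ to the design. Both have error zero by Lemma 2. If $G$ separates $(i,j)$, then so does $G\cup B$ when $j\in J$, and so does $G\cap B$ when $i,j\in B$.

The design has $O(\log n)$ sets, and each ordered pair is separated by $\Omega(\log n)$ of them. The implied constants depend only on $\eta$. ∎

*Proof of Corollary 1.* Add an independent bit $S_0$ with $\Pr[S_0=1]=\theta=n^{-1/2}$, and set

$$Z_0=S_0,\qquad Z_B=S_B,\qquad Z_J=S_J+S_0\,AS_B.$$

This map is invertible, and $Z$ has the same product law as $S$. Include each set of the previous design both with and without the index $0$. The separation is at least $\gamma_0/2$.

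For every set $I$ in the new design,

$$\lambda(I)\le H(S_0)+H(S_I\mid Z_I,S_0)\le O(\theta\log n)+\theta n^\eta.$$

Since $H(Z_I)=H(S_I)$, Lemma 1 gives

$$\varepsilon(I)=H(Z'_I\mid Z_I)\le H(S_I\mid Z_I)+H(Z'_I\mid S_I)=2\lambda(I)=O(n^{\eta-1/2}).$$

On the other hand, $\lambda(J\cup\{0\})=\theta n/2=\sqrt n/2$. ∎

### B.5 The Guarantee from Balance

*Proof of Theorem 3.* If $18(\beta/\gamma)^2>1$, the claim follows from Proposition 1, so assume otherwise. Let $J$ maximize $\lambda$, and put $M=\lambda(J)$. We may assume $M>0$. Set

$$m=\lceil8\ln n/\gamma\rceil\le9\ln n/\gamma,\qquad\sigma^2=\gamma m/2,$$

where the inequality uses $\gamma\le1/2$.

Independently draw sets $I^1,\dots,I^m$ from the design, exponential variables $c_1,\dots,c_m$ of mean $1$, and a standard Gaussian $\xi$. Write $\chi_t=\mathbf 1_{I^t}$. For $\theta\in[0,1]$, let

$$V_\theta=\sum_t\big(1+\sqrt\theta\,(c_t-1)\big)\chi_t+\sqrt{1-\theta}\,\sigma\xi\,\mathbf 1_J.$$

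**Endpoints.** Subadditivity and Lemma 1 give

$$\mathbb E\hat\lambda(V_1)\le m\bar\varepsilon.\tag{7}$$

Apply Jensen's inequality over the sets, followed by (2). With $a=m\beta/\sigma$, this gives

$$\mathbb E\hat\lambda(V_0)\ge\mathbb E\hat\lambda\big(m\,\mathbb E\chi_1+\sigma\xi\mathbf 1_J\big)\ge M\sigma\,\mathbb E(\xi-a)_+.\tag{8}$$

**A rare event.** Let $\mathcal B$ be the event that some $i\in J$ and $j\notin J$ satisfy $\sum_tc_t(\chi_{ti}-\chi_{tj})^2<\sigma^2$. Since $\Pr[\chi_{ti}\ne\chi_{tj}]\ge2\gamma$ and $\mathbb E\exp(-c_t)=1/2$,

$$\mathbb E\exp\big(-c_t(\chi_{ti}-\chi_{tj})^2\big)\le1-\gamma.$$

Markov's inequality and a union bound give

$$\Pr[\mathcal B]\le\frac{n^2}4\exp(\sigma^2-\gamma m)\le\frac1{4n^2}.$$

**Interpolation.** Let $F$ be the convolution of $\hat\lambda$ with a smooth, compactly supported probability density. Its first and second derivatives are bounded. By (1), its Hessian has zero row sums and nonpositive off-diagonal entries. Thus

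$$y^\top\nabla^2F\,y=\sum_{i<j}(-\partial_{ij}F)(y_i-y_j)^2,\qquad-\partial_{ij}F\ge0.\tag{9}$$

Subadditivity and $\hat\lambda(\pm\mathbf 1_J)\le M$ also give $|\langle\nabla F,\mathbf 1_J\rangle|\le M$.

Integration by parts gives $\mathbb E[(c_t-1)h(c_t)]=\mathbb E[c_th'(c_t)]$ and $\mathbb E[\xi h(\xi)]=\mathbb E h'(\xi)$ for bounded smooth $h$ with bounded derivative. Hence, for $0<\theta<1$,

$$\frac{d}{d\theta}\mathbb EF(V_\theta)=\frac12\,\mathbb E\Big[\sum_tc_t\,\chi_t^\top\nabla^2F(V_\theta)\chi_t-\sigma^2\,\mathbf 1_J^\top\nabla^2F(V_\theta)\mathbf 1_J\Big].$$

By (9), the expression in brackets is nonnegative outside $\mathcal B$, and its first sum is always nonnegative. Since $\mathcal B$ does not depend on $\xi$, we can reverse the Gaussian integration by parts on $\mathcal B$:

$$\frac{d}{d\theta}\mathbb EF(V_\theta)\ge-\frac{\sigma}{2\sqrt{1-\theta}}\,\mathbb E\big[\mathbf 1_{\mathcal B}\,\xi\,\langle\nabla F(V_\theta),\mathbf 1_J\rangle\big]\ge-\frac{\sigma M\Pr[\mathcal B]}{2\sqrt{1-\theta}}.$$

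Integrate over $\theta$, and shrink the support of the density so that $F\to\hat\lambda$ uniformly. Together with (7) and (8), this yields

$$m\bar\varepsilon\ge M\sigma\Big(\mathbb E(\xi-a)_+-\frac1{4n^2}\Big).\tag{10}$$

**Constants.** Using $(a+u)^2/2\le a^2+u^2$,

$$\mathbb E(\xi-a)_+=\frac1{\sqrt{2\pi}}\int_0^\infty u\exp\big(-(a+u)^2/2\big)\,du\ge\frac{\exp(-a^2)}{2\sqrt{2\pi}}.$$

Moreover, $a^2=2m\beta^2/\gamma\le18(\beta/\gamma)^2\ln n\le\ln n$, so $1/(4n^2)\le\exp(-a^2)/8$. The parenthesis in (10) is therefore at least $\exp(-a^2)/14$. Since $m/\sigma\le\sqrt{18\ln n}/\gamma$ and $14\sqrt{18}<60$, the theorem follows. ∎

### B.6 Tightness for Balanced Designs

The next statement recasts the gap of Chekuri et al. (2026) as a model. We include a proof for completeness.

**Proposition 2.** *Let $n=2^m$ with $m=2h+1$. There are a design with $\gamma=1/4$ and $\beta=0$ and a shear model such that $\lambda(J)=n/2$, while $\varepsilon(I)\le n/\sqrt m$ throughout the design.*

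*Proof.* Index the factors by $\mathbb F_2^m$. Let $B$ and $J$ be the Hamming balls of radius $h$ around the all-zeros and all-ones vectors. They partition $\mathbb F_2^m$. A multilinear polynomial of degree at most $h$ can take arbitrary values on either ball and is determined by them. Let $A$ map its values on $B$ to its values on $J$. Then $A$ is invertible, so $\lambda(J)=n/2$.

Take the sets $I=\{\phi=1\}$ for all affine functions $\phi$. Their membership indicators are uniform and pairwise independent, so $\gamma=1/4$ and $\beta=0$.

Let $f$ have degree at most $h$ and vanish on $B\cap I$. Then $\phi f$ has degree at most $h+1$, vanishes on $B$, and agrees with $f$ on $I\cap J$. The functions of degree at most $h+1$ that vanish on $B$ form a space of dimension $\binom m{h+1}$. Hence

$$\operatorname{rank}A[I\cap J,B\setminus I]\le\binom m{h+1}\le\frac n{\sqrt m},$$

and Lemma 2 completes the proof. ∎
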